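\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,mathrsfs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hopf}{\mathscr{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathbin{\triangleright}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\cost}{cost}
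\DeclareMathOperator{\osc}{osc}

\title{Branched Signature Models of Minimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ali and Feng proved that linear functionals of the branched signature of a time-extended $\alpha$-H\"older path in $\RR^d$, $\alpha>1/4$, are universal approximators, and proposed to replace high signature levels by compositions of level-two models. We determine exactly how many channels such compositions need. For every $\alpha\in(0,1]$ and $d\ge1$, compositions whose hidden paths have dimension at most $w$ are universal on compact sets of time-extended branched rough paths if and only if $w\ge d+1$. In particular, the dimension of the data never has to be increased, however rough the path is. With one further channel we obtain the optimal rate: at depth $L$, the worst-case error for Lipschitz functionals on a H\"older ball is of exact order $(\log L)^{-\alpha}$. No choice of widths gives a better order for the same number of parameters.
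\end{abstract}

\maketitle

\section{Introduction}

\textbf{Background and motivation.}
On a compact set of time-extended geometric rough paths, every continuous function is a uniform limit of linear functionals of the signature \cite{LLN,CPS}. The proof uses the shuffle identity, which fails for It\^o integrals and other non-geometric lifts. Benth, Harang and Straum \cite{BHS} recover universality by allowing polynomials in the signature. Ceylan, Kwossek and Pr\"omel \cite{CKP} recover it, for $p$-variation with $2<p<3$, by adding bracket terms to the path. Ali and Feng \cite{AF} work with Gubinelli's branched rough paths \cite{Gub}, whose coordinates are indexed by rooted forests. Their main theorem \cite[Theorem 3.6]{AF} says that linear functionals of the branched signature are universal for $\alpha>1/4$. A kernel version appears in \cite{AFPX}, and uniqueness of branched signatures at all regularities is due to Boedihardjo and Chevyrev \cite{BC}.

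In these theorems, and in the mean-square rates for diffusion functionals in \cite{HSSWZ}, accuracy is gained by raising the signature level. The number of coordinates then grows exponentially. Ali and Feng therefore propose to iterate the level-two map
\begin{equation}\label{eq:layer-intro}
Y\longmapsto Z,\qquad
Z^i_t=\sum_j a_{ij}Y^j_t+\sum_{j,k}b_{ijk}\int_0^tY^j_s\,dY^k_s ,
\end{equation}
where all paths start at $0$. Call the number of iterations the \emph{depth}, and the largest dimension of the paths produced the \emph{width}. Universality at width one is asserted in \cite[Theorem 3.12]{AF}. The experiments in \cite[Section 5]{AF} use another design, in which a scalar hidden path is concatenated with the input before the next iteration.

Stacked signature layers go back to \cite{BKPSL}, and chained linear controlled equations are known to generate higher signature terms \cite{MOWSL}. The universality statements in those papers put no bound on the hidden dimension. For ordinary neural networks, universality at bounded width is well understood \cite{HS,KL}. We know of no earlier determination of the width needed for \eqref{eq:layer-intro}, even for smooth paths.

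\medskip
\textbf{Main results.}
Let $\alpha\in(0,1]$ and $d\ge1$, and let $\cB_R$ be the ball of radius $R$ of time-extended $\alpha$-H\"older branched rough paths over $\RR^d$. Theorems~\ref{thm:UAT} and~\ref{thm:width} show that
\[
\text{iterated level-two models of width at most $w$ are dense in $C(\cB_R)$}
\iff w\ge d+1 .
\]
Every iterated model is a linear functional of the branched signature. Thus the conclusion of \cite[Theorem 3.6]{AF} holds for all $\alpha$, with approximants drawn from a much smaller class: no step goes above level two, and no hidden path has more coordinates than the input $(t,X_t)$. The threshold is independent of $\alpha$. By contrast, the Hairer--Kelly extension \cite{HK} used in \cite{AF} has one coordinate for each tree with at most $\lfloor1/\alpha\rfloor$ vertices. The necessity part holds already on smooth paths. It shows that \cite[Theorem 3.12]{AF} is not valid with scalar hidden paths, and our theorem gives the smallest width at which it becomes valid.

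We then quantify the depth. Keep the input unchanged and update a single scalar path beside it, so that the width is $d+2$. Corollary~\ref{cor:rate} gives
\[
\sup_{f\ 1\text{-Lipschitz}}\ \ \inf_{F\text{ of depth}\le L}\ \ \sup_{\cB_R}|f-F|\ \asymp\ (\log L)^{-\alpha}.
\]
It also shows that models with $P$ parameters and arbitrary widths cannot beat $(\log P)^{-\alpha}$. We prove the upper bound at width $d+2$ and do not know whether it holds at width $d+1$. No bound on the size of the coefficients is claimed.

At width $d+1$ there is no spare channel, so we store intermediate results as a small perturbation of time. Schematically, for tree functionals $a_1,a_2$ and a polynomial $\varphi$ of time,
\[
(t,X)\ \to\ \big(t+\varepsilon a_1(X),\,X\big)\ \to\
\Big(t+\varepsilon a_1(X)+\varepsilon a_2\big(\textstyle\int\varphi\,dX\big),\ \int\varphi\,dX\Big)\ \to\ \cdots .
\]
Since the terminal time $T$ is known, the stored sum can be read off at the end. For the lower bound we use that \eqref{eq:layer-intro} is quadratic. Two curves $\gamma\pm u$ therefore have the same image whenever $u$ solves a \emph{linear} differential system, and this system is underdetermined when $w\le d$.

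Some of our tools are borrowed. Keeping the input and accumulating the output in designated channels is the register idea of \cite{HS,KL}. Computing and uncomputing in few registers comes from Ben-Or and Cleve \cite{BOC}, and saving a register by passing to a limit from Bringmann, Ikenmeyer and Zuiddam \cite{BIZ}. Moving the root of a tree along an edge is a standard device for symplectic Runge--Kutta methods \cite{SA}. The parameter lower bound uses Warren's counting method \cite{War}, and logarithmic rates are familiar in the approximation of functionals by neural networks \cite{MH}.

Section~\ref{sec:pre} collects the facts on trees and branched rough paths that we need. Section~\ref{sec:model} defines the iterated model and proves universality at width $d+1$. Section~\ref{sec:width} proves that this width is minimal, and Section~\ref{sec:depth} treats the depth.

\section{Preliminaries}\label{sec:pre}

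\subsection{The Connes--Kreimer Hopf algebra}
For a finite alphabet $\cS$, let $\cA(\cS)$ be the real span of the non-planar rooted trees with vertices labelled in $\cS$. Let $\hopf(\cS)$ be the free commutative algebra on these trees. Its basis consists of forests, its unit $\one$ is the empty forest, and $\hopf_k$ denotes the span of the forests $h$ with $|h|=k$ vertices. We write $[h]_i$ for the tree obtained by attaching $h$ to a new root labelled $i$, and $x_i=[\one]_i$. The coproduct is the algebra morphism determined by
\begin{equation}\label{eq:coproduct}
\Delta[h]_i=[h]_i\otimes\one+(\Id\otimes[\,\cdot\,]_i)\Delta h .
\end{equation}
For linear functionals $g,g'$ put $g\star g'=(g\otimes g')\Delta$. The characters form a group under $\star$. Iterating \eqref{eq:coproduct} gives, for a forest $h$,
\begin{equation}\label{eq:iterated}
\ip{g_1\star\dots\star g_m}{h}=\sum_c\prod_{j=1}^m\ip{g_j}{h_{c,j}} .
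\end{equation}
Here $c$ runs over the maps from the vertices of $h$ to $\{1,\dots,m\}$ with $c(\text{child})\le c(\text{parent})$, and $h_{c,j}$ is the forest induced on $c^{-1}(j)$. For $\lambda\in\RR$, the dilation is defined by $\ip{\delta_\lambda g}{h}=\lambda^{|h|}\ip{g}{h}$.

\begin{thm}[Foissy \cite{Foi}, Chapoton \cite{Cha}; see {\cite[Section 2.3]{BC}}]\label{thm:free}
The graded dual $\big(\bigoplus_k\hopf_k^*,\star\big)$ is a free associative algebra on homogeneous generators of positive degree.
\end{thm}

A word in these generators can be cut into consecutive pieces of prescribed degrees in at most one way. Consequently, for all $k_1,\dots,k_m\ge0$,
\begin{equation}\label{eq:injective}
\star:\ \hopf_{k_1}^*\otimes\dots\otimes\hopf_{k_m}^*\longrightarrow\hopf_{k_1+\dots+k_m}^*\quad\text{is injective.}
\end{equation}

\subsection{Time-extended branched rough paths}
Fix $d\ge1$, $T>0$, $R>0$ and $\alpha\in(0,1]$, and put $p=\lfloor1/\alpha\rfloor$. From now on $\cS=\{0,1,\dots,d\}$, with $0$ the time letter. A forest is \emph{spatial} if it has no vertex labelled $0$. The weight $\wt(h)$ of a forest is the sum of $1$ for each time vertex and $\alpha$ for each other vertex.

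\begin{defn}
A \emph{time-extended $\alpha$-H\"older branched rough path} is a family of characters $(\bX_{st})_{0\le s\le t\le T}$ of $\hopf(\cS)$ such that, for $s\le u\le t$ and every forest $h$,
\begin{equation}\label{eq:rough}
\bX_{su}\star\bX_{ut}=\bX_{st},\qquad \ip{\bX_{st}}{x_0}=t-s,\qquad
|\ip{\bX_{st}}{h}|\le C_h(t-s)^{\wt(h)}
\end{equation}
for some constants $C_h$. Its \emph{branched signature} is $\bX_{0T}$. The ball $\cB_R$ consists of those $\bX$ with $|\ip{\bX_{st}}{\tau}|\le(R(t-s)^\alpha)^{|\tau|}$ for all spatial trees $\tau$ with $|\tau|\le p$. We equip it with
\[
\rho(\bX,\bX')=\max_{\tau\text{ spatial tree},\ |\tau|\le p}\ \sup_{0\le t\le T}|\ip{\bX_{0t}-\bX'_{0t}}{\tau}| .
\]
\end{defn}

By the sewing construction of \cite{Gub}, every $\alpha$-H\"older branched rough path over $\RR^d$ extends to such a family. A Lipschitz path has a \emph{canonical lift}, given by Riemann--Stieltjes integrals.

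\begin{lem}\label{lem:basic}
The space $(\cB_R,\rho)$ is a compact metric space. The constants $C_h$ can be chosen uniformly on $\cB_R$, and $\ip{\bX_{st}}{h}$ is continuous in $(\bX,s,t)$. Moreover,
\begin{equation}\label{eq:time}
\ip{\bX_{0t}}{[h]_0}=\int_0^t\ip{\bX_{0s}}{h}\,ds .
\end{equation}
\end{lem}

\begin{proof}
The trees of weight at most $1$ are $x_0$ and the spatial trees with at most $p$ vertices. For these, the bounds hold by definition and continuity follows from $\bX_{st}=\bX_{0s}^{-1}\star\bX_{0t}$.

Let $\wt(\tau)>1$. The quantity $\ip{\bX_{st}-\bX_{su}-\bX_{ut}}{\tau}$ is a sum of products of coordinates of smaller trees, each product having total weight $\wt(\tau)$. Bisect $[s,t]$ repeatedly. By \eqref{eq:rough}, the sum of the $\tau$-coordinates over the $2^k$ pieces tends to $0$. Hence $\ip{\bX_{st}}{\tau}$ is the sum of a series whose $k$th term is a polynomial in coordinates of smaller trees. By induction on $|\tau|$, this term is at most $C2^{k(1-\wt(\tau))}(t-s)^{\wt(\tau)}$ uniformly on $\cB_R$. This gives the uniform bounds and continuity, and shows that $\rho$ separates points. It also shows that uniform convergence of the coordinates of weight at most $1$ implies uniform convergence of every coordinate. Compactness now follows from the Arzel\`a--Ascoli theorem.

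Every tree with root $0$, other than $x_0$, has weight at least $1+\alpha$. So by \eqref{eq:coproduct} and \eqref{eq:rough}, the increment of the left side of \eqref{eq:time} over $[u,v]$ is $\ip{\bX_{0u}}{h}(v-u)+O((v-u)^{1+\alpha})$. This proves \eqref{eq:time}.
\end{proof}

A set that is compact in the $\alpha$-H\"older rough path topology is a closed subset of some $\cB_R$, and on it that topology agrees with the one given by $\rho$. We therefore work with closed subsets of $\cB_R$.

\begin{rem}
By \eqref{eq:time}, the functions $\int_0^Tt^k\ip{\bX_{0t}}{\tau}\,dt$, with $\tau$ spatial and $|\tau|\le p$, are branched signature coordinates. They are $\rho$-continuous and separate points. So for unrestricted linear functionals, universality for every $\alpha$ and on every $\rho$-compact set follows directly from the Stone--Weierstrass theorem. That argument does not apply to models of bounded width, which have no evident closure under sums or products.
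\end{rem}

\subsection{Substitutions}
For any alphabet, define a bilinear map $\tr:\hopf\times\cA\to\cA$ by
\[
h\tr[f]_i=[hf]_i .
\]
For two trees, $a\tr b$ is the Butcher product, which attaches the root of $a$ to the root of $b$. We have $h\tr(h'\tr a)=(hh')\tr a$. For a canonical lift,
\begin{equation}\label{eq:RS}
\ip{\bX_{0t}}{h\tr a}=\int_0^t\ip{\bX_{0s}}{h}\,d\ip{\bX_{0s}}{a}.
\end{equation}
For a general $\bX$ the left side defines the integral, as in the proof of \cite[Lemma 3.10]{AF}.

\begin{defn}
A \emph{substitution} is a unital algebra morphism $\Lambda:\hopf(\cS'')\to\hopf(\cS')$ with $\Lambda x_i\in\cA(\cS')$ and $\Lambda[h]_i=\Lambda h\tr\Lambda x_i$ for all $h$ and $i$.
\end{defn}

The elements $\Lambda x_i$ can be chosen freely and determine $\Lambda$. We have $\Lambda(h\tr a)=\Lambda h\tr\Lambda a$, so a composition of substitutions is a substitution. These are the morphisms of the free algebras studied in \cite{Liv}; see \cite{CP} for related maps in the geometric case. The next lemma shows that a substitution transforms a branched rough path into another one.

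For a character $g$, let $\sigma_g=(g\otimes\Id)\Delta$. This is an algebra morphism, and $g\star g'=g'\circ\sigma_g$. For $a\in\cA$ put $\bar\sigma_ga=\sigma_ga-\ip{g}{a}\one$. By \eqref{eq:coproduct}, $\bar\sigma_ga\in\cA$ and $\bar\sigma_g(h\tr a)=\sigma_gh\tr\bar\sigma_ga$. Let $\Lambda_g$ be the substitution $x_i\mapsto\bar\sigma_g\Lambda x_i$.

\begin{lem}\label{lem:lift}
Let $\bX\in\cB_R$ and let $\Lambda:\hopf(\cS')\to\hopf(\cS)$ be a substitution. The characters $\bY_{st}=\bX_{st}\circ\Lambda_{\bX_{0s}}$ form an $\alpha$-H\"older branched rough path, and $\bY_{0t}=\bX_{0t}\circ\Lambda$.
\end{lem}

\begin{proof}
We claim that $\sigma_g\Lambda=\Lambda_g\sigma_{g\circ\Lambda}$. Both sides are algebra morphisms. If they agree on $h$, then
\[
\sigma_g\Lambda[h]_i
=\ip{g}{\Lambda[h]_i}\one+\sigma_g\Lambda h\tr\Lambda_gx_i
=\Lambda_g\big(\ip{g\circ\Lambda}{[h]_i}\one+[\sigma_{g\circ\Lambda}h]_i\big)
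=\Lambda_g\sigma_{g\circ\Lambda}[h]_i ,
\]
so the claim follows by induction. Since $\bX_{00}$ is the counit, $\bY_{0t}=\bX_{0t}\circ\Lambda$. Taking $g=\bX_{0s}$ gives $\bY_{0s}\star\bY_{st}=\bX_{st}\circ\sigma_g\Lambda=\bY_{0t}$, which implies Chen's identity. Finally, $\Lambda_{\bX_{0s}}h$ is a combination, with bounded coefficients, of finitely many forests with at least $|h|$ vertices. Hence $\ip{\bY_{st}}{h}=O((t-s)^{\alpha|h|})$.
\end{proof}

\section{Iterated Branched Signature Model}\label{sec:model}

\subsection{Layers, width and depth}

\begin{defn}[Iterated model]
A \emph{layer} is a substitution of the form
\[
\Lambda x_i=\sum_ja_{ij}\,x_j+\sum_{j,k}b_{ijk}\,x_j\tr x_k .
\]
Let $\cS_0=\cS,\cS_1,\dots,\cS_L$ be nonempty alphabets with $\cS_L=\{*\}$, and let $\Lambda_k:\hopf(\cS_k)\to\hopf(\cS_{k-1})$ be layers. For $\ell\in\RR$, the function
\begin{equation}\label{eq:model}
F(\bX)=\ell+\ip{\bX_{0T}}{\Lambda_1\Lambda_2\cdots\Lambda_Lx_*}
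\end{equation}
is an \emph{iterated model} of depth $L$ and width $\max_{1\le k\le L}|\cS_k|$. Its \emph{parameters} are $\ell$ and the coefficients of the layers. It has \emph{one hidden channel} if, for $1\le k<L$, we have $\cS_k=\cS\cup\{*\}$ and $\Lambda_kx_i=x_i$ for all $i\in\cS$.
\end{defn}

By \eqref{eq:RS} and Lemma~\ref{lem:lift}, formula \eqref{eq:model} is the $L$-fold iteration of \eqref{eq:layer-intro}, with $\Lambda_1$ acting first on the data.

\begin{rem}\label{rem:forests}
The level-two model of \cite{AF} also allows a constant and products of two increments in each layer. Omitting them makes our approximation theorems stronger. Our lower bounds for $\cB_R$ use only Lipschitz paths. There the omitted terms add nothing, since products are sums of integrals and constants do not affect increments.
\end{rem}

A product of $L$ layers sends each $x_i$ to a combination of trees with at most $2^L$ vertices. Limits of such products are always taken coefficientwise, with $L$ fixed. Composition is continuous for these limits. By Lemma~\ref{lem:basic}, coefficientwise convergence $a_n\to a$ in bounded degree implies that $\ip{\bX_{0T}}{a_n}\to\ip{\bX_{0T}}{a}$ uniformly on $\cB_R$.

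\subsection{Computing trees in one channel}
Let $\cS'$ be an alphabet. Adjoin one letter, and write $y$ for its one-vertex tree. For $a\in\cA(\cS')$, the \emph{shear} $S_a$ is the substitution
\[
y\mapsto y+a,\qquad x_i\mapsto x_i\quad(i\in\cS').
\]
Let $\cost(a)$ be the least $L$ such that $S_a$ is a limit of products of $L$ layers on the enlarged alphabet, each fixing all $x_i$ with $i\in\cS'$. Put $\cost(a)=\infty$ if there is no such $L$.

\begin{lem}\label{lem:shear}
For $a,b\in\cA(\cS')$, $i\in\cS'$ and $\lambda,\lambda'\in\RR$, we have $\cost(x_i)\le1$ and
\begin{align*}
\cost(\lambda a+\lambda'b)&\le\cost(a)+\cost(b),\\
\cost(a\tr x_i)&\le2\cost(a)+1,\\
\cost(a\tr b+b\tr a)&\le4\cost(a)+4\cost(b)+2 .
\end{align*}
Moreover, every $a\in\cA(\cS')$ has finite cost.
\end{lem}

\begin{proof}
The shear $S_{x_i}$ is a layer. For $\lambda\ne0$, conjugation by $y\mapsto y/\lambda$ takes layers to layers and $S_a$ to $S_{\lambda a}$. Together with $S_aS_b=S_{a+b}$, this gives the first inequality.

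Let $Q_\varepsilon$ and $Q'_\varepsilon$ be the layers $y\mapsto y+\varepsilon\,y\tr x_i$ and $y\mapsto y+\varepsilon^2\,y\tr y$. Then
\begin{align*}
S_{a/\varepsilon}\,Q_\varepsilon\,S_{-a/\varepsilon}\,y&=y+(a+\varepsilon y)\tr x_i,\\
S_{a/\varepsilon}\,Q'_\varepsilon\,S_{-a/\varepsilon}\,y&=y+(a+\varepsilon y)\tr(a+\varepsilon y).
\end{align*}
Letting $\varepsilon\to0$ shows that $a\tr x_i$ and $a\tr a$ both have cost at most $2\cost(a)+1$. The third inequality follows from
\[
2(a\tr b+b\tr a)=(a+b)\tr(a+b)-(a-b)\tr(a-b).
\]

We prove that every tree $\tau$ has finite cost by induction on $|\tau|$. Let $|\tau|\ge2$. Choose a path $v_0,\dots,v_k$ from the root to a leaf, and let $\tau_j$ be the same labelled tree rooted at $v_j$. Deleting the edge $v_jv_{j+1}$ leaves two smaller trees, $a$ rooted at $v_j$ and $b$ rooted at $v_{j+1}$. Then $\tau_j=b\tr a$ and $\tau_{j+1}=a\tr b$, so $\tau_j+\tau_{j+1}$ has finite cost. Since $v_k$ is a leaf of $\tau$, we have $\tau_k=a'\tr x_i$ for a smaller tree $a'$, so $\tau_k$ has finite cost. Finally,
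\[
\tau=\sum_{j=0}^{k-1}(-1)^j(\tau_j+\tau_{j+1})+(-1)^k\tau_k . \qedhere
\]
\end{proof}

\subsection{Accumulating in the time channel}
We now use only the alphabet $\cS$. Let $\cM_L$ be the closure of the set of products of $L$ layers from $\hopf(\cS)$ to itself. Then $\cM_L\cM_{L'}\subset\cM_{L+L'}$ and $\Id\in\cM_L$.

\begin{defn}
An element $a\in\cA(\cS)$ is \emph{readable} if there are $L$ and a family $(\Theta_\varepsilon)_{\varepsilon\in\RR}$ in $\cM_L$ with $\Theta_0=\Id$ such that
\[
\Theta_\varepsilon\to\Id\quad\text{and}\quad\Theta_\varepsilon x_0=x_0+\varepsilon a+o(\varepsilon)\qquad\text{as }\varepsilon\to0 .
\]
We say that $\Theta$ \emph{reads} $a$, and we write $\cU$ for the set of readable elements.
\end{defn}

No rate is required for the convergence of the spatial channels. This is what lets us avoid inverting layers. For real polynomials $\varphi,\chi$, let $\Lambda_{\varphi,\chi}$ be the substitution
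\[
x_0\mapsto x_0,\qquad
x_1\mapsto\varphi(x_0)\tr x_1+\chi(x_0)\tr x_0,\qquad
x_i\mapsto\varphi(x_0)\tr x_i\quad(2\le i\le d).
\]
It replaces $dX_t$ by $\varphi(t)\,dX_t$ and adds the drift $\chi(t)\,dt$ to the first spatial coordinate.

\begin{lem}\label{lem:readable}
The set $\cU$ is a linear space. It contains $\Lambda_{\varphi,\chi}\tau$ for every spatial tree $\tau$ and all polynomials $\varphi,\chi$.
\end{lem}

\begin{proof}
If $\Theta$ reads $a$ and $\Theta'$ reads $a'$, then $\Theta_{\lambda\varepsilon}\Theta'_\varepsilon$ reads $\lambda a+a'$. So $\cU$ is a linear space. By Lemma~\ref{lem:shear} with $y=x_0$, the shears $S_{\varepsilon\tau}$ read any spatial tree $\tau$.

We next show that $\Gamma\cU\subset\cU$ for every layer $\Gamma$ with $\Gamma x_0=x_0$. For $s\in\RR$, let $\Gamma_s$ be the layer $x_i\mapsto(1-s)x_i+s\Gamma x_i$. For $a\in\cU$ write $\Gamma_sa=\sum_ks^ka_k$, a finite sum with $a_0=a$. Since $\Gamma a=\sum_ka_k$, it suffices to prove that each $a_k$ is readable. Let $k\ge1$, and suppose that $\Theta^{(l)}$ reads $a_l$ for $l<k$. For $s\ne0$ put
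\[
\Xi_{s,\varepsilon}=\Big(\prod_{l<k}\Theta^{(l)}_{-\varepsilon s^{l-k}}\Big)\,\Gamma_s\,\Theta^{(0)}_{\varepsilon s^{-k}} .
\]
These substitutions lie in one $\cM_L$, with $L$ independent of $s$ and $\varepsilon$. For fixed $s$, as $\varepsilon\to0$, we have $\Xi_{s,\varepsilon}\to\Gamma_s$. Since $\Gamma_sx_0=x_0$, we also have
\[
\frac{\Xi_{s,\varepsilon}x_0-x_0}{\varepsilon}\ \longrightarrow\ s^{-k}\Gamma_sa-\sum_{l<k}s^{l-k}a_l=a_k+sa_{k+1}+\cdots .
\]
Choose $\varepsilon_n\downarrow0$ such that, for $s=1/n$ and $0<|\varepsilon|\le\varepsilon_n$, both quantities are within $1/n$ of their limits. Put $\Theta_\varepsilon=\Xi_{1/n,\varepsilon}$ when $\varepsilon_{n+1}<|\varepsilon|\le\varepsilon_n$, and $\Theta_\varepsilon=\Id$ for all other $\varepsilon$. As $\Gamma_{1/n}\to\Id$, this family reads $a_k$.

Thus $\cU$ is invariant under products of layers fixing $x_0$. It is also invariant under their limits, because its intersection with a finite-dimensional space is closed. By Lemma~\ref{lem:shear} with $y=x_1$, the shear $\Lambda_{1,\chi}$ is such a limit. Hence $b:=\Lambda_{1,\chi}\tau\in\cU$.

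It remains to apply $\Lambda_{\varphi,0}$, since $\Lambda_{\varphi,\chi}=\Lambda_{\varphi,0}\Lambda_{1,\chi}$. For affine $\varphi$, the substitution $\Lambda_{\varphi,0}$ is a layer fixing $x_0$. Also $\Lambda_{\varphi_1\varphi_2,0}=\Lambda_{\varphi_1,0}\Lambda_{\varphi_2,0}$. So $\Lambda_{\varphi,0}b\in\cU$ whenever $\varphi$ has degree $m\ge1$ and $m$ distinct real roots. These $\varphi$ form a nonempty open subset of the polynomials of degree at most $m$. The class of $\Lambda_{\varphi,0}b$ modulo $\cU$ depends polynomially on the coefficients of $\varphi$. It therefore vanishes for every $\varphi$.
\end{proof}

\subsection{Universal approximation theorem at width \texorpdfstring{$d+1$}{d+1}}
The functionals supplied by Lemma~\ref{lem:readable} are not evidently closed under products, so we prove their density by duality.

\begin{lem}\label{lem:dense}
The functions $\bX\mapsto\ip{\bX_{0T}}{\Lambda_{\varphi,\chi}\tau}$, with $\tau$ a spatial tree and $\varphi,\chi$ polynomials, span a dense subspace of $C(\cB_R)$.
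\end{lem}

\begin{proof}
Let $\mu$ be a finite signed Borel measure on $\cB_R$ that annihilates these functions. By the Hahn--Banach and Riesz theorems, it suffices to show that $\mu=0$. In this proof all functionals are restricted to the spatial forests, which span a Hopf subalgebra, and estimates are meant on each fixed forest.

Let $\bY^{\varphi,\chi}$ be the rough path obtained from $\bX$ and $\Lambda_{\varphi,\chi}$ in Lemma~\ref{lem:lift}. For $g=\bX_{0u}$ we have $\sigma_gx_0=u\one+x_0$, so $(\Lambda_{\varphi,\chi})_g=\Lambda_{\varphi(u+\cdot),\chi(u+\cdot)}$. Let $e$ be the functional equal to $1$ on $x_1$ and to $0$ on every other forest. For a spatial forest $h$, the difference
\[
(\Lambda_{\varphi,\chi})_g\,h-\varphi(u)^{|h|}h-\chi(u)\ip{e}{h}\,x_0
\]
is a combination of forests with a time vertex and at least one other vertex. These have weight at least $1+\alpha$. Hence
\begin{equation}\label{eq:local}
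\bY^{\varphi,\chi}_{uv}=\delta_{\varphi(u)}\bX_{uv}+\chi(u)(v-u)\,e+O\big((v-u)^{1+\alpha}\big).
\end{equation}

\smallskip
\emph{Step 1: from trees to forests.}
Write $\bY=\bY^{\varphi,0}$ and $\bY^\eta=\bY^{\varphi,\eta\chi}$ for $\eta\in\RR$. The increment of $t\mapsto\bY^\eta_{0t}\star\bY_{tT}$ over $[u,v]$ is $\bY^\eta_{0u}\star(\bY^\eta_{uv}-\bY_{uv})\star\bY_{vT}$. Sum over a partition, use \eqref{eq:local}, and let the mesh tend to zero. This gives
\[
\bY^\eta_{0T}-\bY_{0T}=\eta\int_0^T\chi(t)\,\bY^\eta_{0t}\star e\star\bY_{tT}\,dt .
\]
The integrand is continuous in $(\bX,t,\eta)$. Evaluate on a spatial tree $\tau$ and integrate against $\mu$, so that the left side vanishes. Dividing by $\eta$ and letting $\eta\to0$ shows that the continuous function
\[
t\longmapsto\int\ip{\bY_{0t}\star e\star\bY_{tT}}{\tau}\,d\mu
\]
is orthogonal to every polynomial $\chi$. It is therefore zero. Take $t=T$ and $\tau=[h]_1$. By \eqref{eq:coproduct}, $\ip{\bY_{0T}\star e}{[h]_1}=\ip{\bY_{0T}}{h}$. Thus
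\begin{equation}\label{eq:forests}
\int\ip{\bY^{\varphi,0}_{0T}}{h}\,d\mu=0\quad\text{for every spatial forest $h$ and every polynomial $\varphi$.}
\end{equation}

\smallskip
\emph{Step 2: from polynomials to step functions.}
For a partition $0=t_0\le\dots\le t_m=T$, write $\bX_j=\bX_{t_{j-1}t_j}$ and
\[
\bZ_j=\delta_{\varphi(t_0)}\bX_1\star\dots\star\delta_{\varphi(t_{j-1})}\bX_j ,
\]
with $\bZ_0$ the counit. We have the telescoping identity
\[
\bZ_j-\bY_{0t_j}=\sum_{l=1}^j\bZ_{l-1}\star\big(\delta_{\varphi(t_{l-1})}\bX_l-\bY_{t_{l-1}t_l}\big)\star\bY_{t_lt_j}.
\]
The middle factor vanishes on $\one$. So on a forest $h$, the right side involves $\bZ_{l-1}$ only on smaller forests. By \eqref{eq:local} and induction on $|h|$,
\begin{equation}\label{eq:product}
\max_j|\ip{\bZ_j-\bY_{0t_j}}{h}|=O(\mathrm{mesh}^\alpha).
\end{equation}

Fix a spatial forest $h$ with vertex set $V$. For $r\in[0,T]^V$, choose a partition and indices $l(v)$ with $r_v=t_{l(v)}$. In the notation of \eqref{eq:iterated}, put
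\[
G(\bX,r)=\sum_{c\,:\,c(v)\le l(v)\ \forall v}\ \prod_j\ip{\bX_j}{h_{c,j}} .
\]
By Chen's identity and \eqref{eq:iterated}, this sum is unchanged when a point is inserted into the partition. Also, a map $c$ contributes zero if it sends a vertex to an interval of length zero. Hence $G$ depends only on $(\bX,r)$. On each of the finitely many closed sets where the order of the $r_v$ is fixed, $G$ is a fixed polynomial in the increments of $\bX$ between consecutive points. So $G$ is continuous.

Let $\nu=\sum_{l=1}^m\nu_l\,\mathrm{Dirac}_{t_l}$ be a signed measure and put $\lambda_j=\sum_{l\ge j}\nu_l$. Exchanging the sums over $c$ and $(l(v))_{v\in V}$ gives
\begin{equation}\label{eq:multilinear}
\int G(\bX,r)\,\nu^{\otimes V}(dr)
=\sum_c\prod_{v}\lambda_{c(v)}\prod_j\ip{\bX_j}{h_{c,j}}
=\ip{\delta_{\lambda_1}\bX_1\star\dots\star\delta_{\lambda_m}\bX_m}{h}.
\end{equation}
For a polynomial $q$, take $\varphi(t)=\int_t^Tq$ and $\nu_l=\int_{t_{l-1}}^{t_l}q$. Then $\lambda_j=\varphi(t_{j-1})$. Letting the mesh tend to zero in \eqref{eq:multilinear} and using \eqref{eq:product}, we obtain
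\[
\ip{\bY^{\varphi,0}_{0T}}{h}=\int_{[0,T]^V}G(\bX,r)\prod_vq(r_v)\,dr .
\]
By \eqref{eq:forests}, the continuous function $r\mapsto\int G(\bX,r)\,d\mu$ has integral zero against $(q\,dt)^{\otimes V}$. Every finitely supported signed measure $\nu$ is a weak limit of measures $q_n\,dt$ with $q_n$ polynomial and bounded in $L^1$, and the tensor powers then converge weakly too. So the integral against $\nu^{\otimes V}$ is zero as well. By \eqref{eq:multilinear}, for every partition,
\begin{equation}\label{eq:steps}
\int\ip{\delta_{\lambda_1}\bX_1\star\dots\star\delta_{\lambda_m}\bX_m}{h}\,d\mu=0\qquad\text{for all }\lambda\in\RR^m .
\end{equation}

\smallskip
\emph{Step 3: conclusion.}
Let $\bX_j^{(k)}$ be the restriction of $\bX_j$ to the spatial forests of degree $k$. The coefficient of $\lambda_1^{k_1}\cdots\lambda_m^{k_m}$ in \eqref{eq:steps} gives $\int\bX_1^{(k_1)}\star\dots\star\bX_m^{(k_m)}\,d\mu=0$. By \eqref{eq:injective},
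\[
\int\bX_1^{(k_1)}\otimes\dots\otimes\bX_m^{(k_m)}\,d\mu=0 .
\]
So $\mu$ annihilates $\prod_j\ip{\bX_{t_{j-1}t_j}}{h_j}$ for all partitions and all spatial forests $h_j$. By Chen's identity and passage to common refinements, these functions span an algebra. It contains the constants and separates the points of $\cB_R$. By the Stone--Weierstrass theorem, $\mu=0$.
\end{proof}

\begin{thm}[Universal approximation at width $d+1$]\label{thm:UAT}
Let $\alpha\in(0,1]$ and $d\ge1$. Let $K\subset\cB_R$ be closed and let $f:K\to\RR$ be continuous. For every $\eta>0$ there is an iterated model $F$ of width at most $d+1$ such that
\[
\sup_{\bX\in K}|f(\bX)-F(\bX)|<\eta .
\]
\end{thm}

\begin{proof}
Extend $f$ to $\cB_R$ by Tietze's theorem. By Lemmas~\ref{lem:readable} and~\ref{lem:dense}, there is $a\in\cU$ with $|f(\bX)-\ip{\bX_{0T}}{a}|<\eta/3$ on $\cB_R$. Let $(\Theta_\varepsilon)\subset\cM_L$ read $a$. Since $\ip{\bX_{0T}}{x_0}=T$,
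\[
\varepsilon^{-1}\big(\ip{\bX_{0T}}{\Theta_\varepsilon x_0}-T\big)\longrightarrow\ip{\bX_{0T}}{a}\qquad\text{uniformly on }\cB_R .
\]
Fix $\varepsilon\ne0$ for which the error is less than $\eta/3$. Then replace $\Theta_\varepsilon$ by a product $\Lambda_1\cdots\Lambda_L$ of layers, close enough to change the left side by less than $\eta/3$. The result has the form \eqref{eq:model}, with $\ell=-T/\varepsilon$ and last layer $x_*\mapsto\varepsilon^{-1}\Lambda_Lx_0$.
\end{proof}

\section{Minimality of the width}\label{sec:width}

In this section all paths are smooth, start at $0$ and carry their canonical lifts. A first layer with at most $d$ outputs, padded with zeros, sends a curve $z$ in $\RR^{d+1}$ to
\[
Y_s=\int_0^sA(z)\,dz,\qquad A(z)=A_0+B(z).
\]
Here $A_0$ is a $d\times(d+1)$ matrix and $B$ is a linear map into such matrices. By \eqref{eq:RS}, the output of the whole model is a function of the branched signature of $Y$. In particular, it is unchanged by increasing reparametrizations of $z$.

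If the spatial coordinates of a time-extended path have Lipschitz constant $\beta$, then $|\ip{\bX_{st}}{\tau}|\le(\beta(t-s))^{|\tau|}$ for spatial $\tau$. So the lift lies in $\cB_R$ when $\beta\le RT^{\alpha-1}$.

\begin{lem}\label{lem:curve}
There is a polynomial curve $\gamma:[0,T]\to\RR^{d+1}$ with $\gamma(0)=0$, $\gamma^0(s)=s$ and $|\dot\gamma^i|\le RT^{\alpha-1}/4$ for $i\ge1$, such that $A(\gamma)\dot\gamma\not\equiv0$ for every nonzero $A$ as above.
\end{lem}

\begin{proof}
Consider the finite-dimensional space of affine maps $\omega$ from $\RR^{d+1}$ to row vectors of length $d+1$. The functionals $\omega\mapsto\omega(z)v$, with $z\in(0,T)\times\RR^d$ and $v\in\{1\}\times\RR^d$, have trivial common kernel. Choose finitely many pairs $(z_l,v_l)$ whose functionals form a basis of the dual space. This is an open condition, so we may assume that the times $z_l^0$ are distinct. Hermite interpolation gives a polynomial curve with $\gamma^0(s)=s$, $\gamma(0)=0$, $\gamma(z_l^0)=z_l$ and $\dot\gamma(z_l^0)=v_l$. Then $\omega(\gamma)\dot\gamma\equiv0$ forces $\omega=0$. This property is preserved by invertible linear maps of $\RR^{d+1}$. We may therefore multiply the spatial coordinates by a small constant.
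\end{proof}

\begin{thm}[Width $d$ is not enough]\label{thm:width}
There are a compact set $K\subset\cB_R$ of lifts of smooth paths, a polynomial $f$ in finitely many of the moments $\int_0^Tt^jX^i_t\,dt$, and $\theta>0$, such that
\[
\sup_K|f-F|\ge\theta
\]
for every iterated model $F$ with $|\cS_1|\le d$. The depth and the other widths are unrestricted.
\end{thm}

\begin{proof}
Take $\gamma$ from Lemma~\ref{lem:curve}, let $k$ be its degree, and fix $m>d(k+1)+1$. Let $E$ be the space of polynomial curves $u$ in $\RR^{d+1}$ of degree at most $m$ with $u(0)=u(T)=0$. Fix norms on $E$ and on the space of maps $A$.

There is $\lambda_0>0$ such that, for $|u|=1$ and $|\lambda|\le\lambda_0$, the zeroth coordinate of $\gamma+\lambda u$ has derivative at least $1/2$ and the other coordinates have derivatives bounded by $RT^{\alpha-1}/2$. The zeroth coordinate maps $[0,T]$ onto itself. Reparametrizing by it gives a smooth time-extended path, with lift $\bX^{\lambda,u}\in\cB_R$. Let $K$ be the set of all these lifts. It is compact, even for the $C^1$ topology on paths.

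\smallskip
\emph{Step 1: pairs with the same output.}
Consider the linear equation
\begin{equation}\label{eq:collision}
A(\gamma)\dot u+B(u)\dot\gamma=0,\qquad u\in E .
\end{equation}
The left side is an $\RR^d$-valued polynomial of degree less than $m+k$. Since
\[
\dim E=(d+1)(m-1)>d(m+k),
\]
there is a solution with $|u|=1$ for every $A$. For such a solution,
\[
A(\gamma+\lambda u)(\dot\gamma+\lambda\dot u)=A(\gamma)\dot\gamma+\lambda^2B(u)\dot u
\]
is even in $\lambda$. Hence every model $F$ whose first layer is a scalar multiple of $A$ satisfies
\begin{equation}\label{eq:even}
F(\bX^{\lambda,u})=F(\bX^{-\lambda,u})\qquad(|\lambda|\le\lambda_0).
\end{equation}
Let $Z$ be the compact set of pairs $(A,u)$ that satisfy \eqref{eq:collision} and $|A|=|u|=1$.

\smallskip
\emph{Step 2: the perturbation is not tangent to $\gamma$.}
For $(A,u)\in Z$ put $v=u-u^0\dot\gamma$, so that $v^0=0$. We claim that $v\ne0$. Otherwise $u=u^0\dot\gamma$, and \eqref{eq:collision} becomes
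\[
\frac{d}{ds}\big(u^0A(\gamma)\dot\gamma\big)=0 .
\]
As $u^0(0)=0$, this gives $u^0A(\gamma)\dot\gamma\equiv0$. Both factors are polynomials and $A(\gamma)\dot\gamma\not\equiv0$. So $u^0=0$ and $u=0$, a contradiction.

Let $\Phi(\bX)\in\RR^J$, $J=d(m+k)$, list the numbers $\int_0^Tt^j(X^i_t-\gamma^i(t))\,dt$ for $1\le i\le d$ and $0\le j<m+k$. For $\bX=\bX^{\lambda,u}$ and $z=\gamma+\lambda u$, we have
\[
\int_0^Tt^jX^i_t\,dt=\int_0^T(z^0)^j\,z^i\,\dot z^0\,ds .
\]
This is a polynomial in $\lambda u$. By integration by parts, its derivative at $\lambda=0$ is
\[
\int_0^T\Big(s^ju^i+\gamma^i\frac{d}{ds}(s^ju^0)\Big)\,ds=\int_0^Ts^jv^i(s)\,ds .
\]
Let $W(u)\in\RR^J$ be the vector of these derivatives. Then
\begin{equation}\label{eq:moments}
\Phi(\bX^{\lambda,u})=\lambda W(u)+O(\lambda^2)\quad\text{uniformly for }|u|=1 .
\end{equation}
For $(A,u)\in Z$, the polynomial $v$ is nonzero and has degree less than $m+k$. Hence $W(u)\ne0$.

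\smallskip
\emph{Step 3: one target for all first layers.}
Define the odd polynomial $g(\zeta)=\sum_{j=1}^J\zeta_j^{2j-1}$ on $\RR^J$. If $W\ne0$, then $\lambda\mapsto g(\lambda W)$ is a nonzero polynomial. By compactness of $Z$, there is $\theta>0$ with
\[
\max_{0\le\lambda\le1}|g(\lambda W(u))|\ge2\theta\qquad\text{for all }(A,u)\in Z .
\]
Put $f=g(\Phi/r)$. By \eqref{eq:moments}, we can fix $r\in(0,\lambda_0]$ so small that
\[
|f(\bX^{r\lambda,u})-g(\lambda W(u))|\le\theta\qquad(|\lambda|\le1,\ |u|=1).
\]
Given $F$, choose $(A,u)\in Z$ such that the first layer of $F$ is a multiple of $A$, and choose $\lambda$ attaining the maximum above. Then $|f(\bX^{r\lambda,u})-f(\bX^{-r\lambda,u})|\ge2\theta$. By \eqref{eq:even}, $F$ takes the same value at these two points. So $|f-F|\ge\theta$ at one of them.
\end{proof}

\begin{cor}
For every $\alpha\in(0,1]$, $d\ge1$ and $R>0$, the iterated models of width at most $w$ are dense in $C(\cB_R)$ if and only if $w\ge d+1$.
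\end{cor}

\begin{proof}
Combine Theorems~\ref{thm:UAT} and~\ref{thm:width}.
\end{proof}

By \eqref{eq:time}, the target $f$ in Theorem~\ref{thm:width} is itself a linear functional of the branched signature. So at width $d$ or less, iteration cannot even approximate all branched signature models of finite level.

\section{Application: optimal depth for Lipschitz functionals}\label{sec:depth}

In this section $C$ and $c$ denote positive constants that depend only on $\alpha,d,T,R$ and may change from line to line.

\subsection{Polynomials of time integrals}
Consider the processes $H_t(\bX)=\lambda+\ip{\bX_{0t}}{a}$ on $\cB_R$, where $a$ is a combination of trees with root $0$. Let $\kappa(H)$ be the minimum of $1+\cost(a)$ over such representations. The cost is taken with $\cS'=\cS$ and $y=x_*$. Start the extra channel at zero and apply the layers that approximate $S_a$. This shows that
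\begin{equation}\label{eq:realize}
H_T\text{ is a uniform limit of models with one hidden channel and depth at most }\kappa(H).
\end{equation}

\begin{lem}\label{lem:calculus}
These processes are closed under linear combinations, products and integration in time, and
\begin{gather*}
\kappa(\lambda H+\lambda'H')\le\kappa(H)+\kappa(H'),\qquad
\kappa\Big(\int_0^\cdot H_s\,ds\Big)\le3\kappa(H),\\
\kappa(H^1\cdots H^m)\le10\,m^4\max_j\kappa(H^j).
\end{gather*}
In particular, $\kappa(q(H))\le20\,m^5\kappa(H)$ for every polynomial $q$ of degree at most $m$, where $m\ge1$.
\end{lem}

\begin{proof}
The first two bounds follow from Lemma~\ref{lem:shear} and \eqref{eq:time}. Let $a=[h]_0$ and $b=[h']_0$ with $h,h'\in\hopf(\cS)$. Then $a\tr b+b\tr a=[ah'+bh]_0$. By \eqref{eq:time} and the product rule for $C^1$ functions,
\[
\ip{\bX_{0t}}{a}\ip{\bX_{0t}}{b}=\ip{\bX_{0t}}{a\tr b+b\tr a}.
\]
Lemma~\ref{lem:shear} now gives $\kappa(HH')\le5(\kappa(H)+\kappa(H'))$. Multiplying $m$ factors along a balanced binary tree increases the largest value of $\kappa$ by a factor of at most $10^{\lceil\log_2m\rceil}\le10m^4$. The last assertion follows by summing monomials.
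\end{proof}

\subsection{Depth and covering numbers}
Let $K\subset\cB_R$ be nonempty and closed. Let $M(K,\varepsilon)$ be the least number of closed $\rho$-balls of radius $\varepsilon$, centred in $K$, that cover $K$. For $f\in C(K)$, let $\omega_f$ be its modulus of continuity and put $\osc f=\max f-\min f$.

We use the following theorem of Warren \cite[Theorem 3]{War}. If $N\ge P$, then $N$ polynomials of degree at most $D$ in $P$ real variables realize at most $(4eDN/P)^P$ sign vectors in $\{-1,1\}^N$.

\begin{thm}\label{thm:depth}
Let $K\subset\cB_R$ be nonempty and closed.
\begin{enumerate}
\item For $\varepsilon\in(0,1)$ and $f\in C(K)$, there is a model $F$ with one hidden channel and depth at most $C\,(M(K,\varepsilon)/\varepsilon)^C$ such that
\[
\sup_K|f-F|\le\omega_f(3\varepsilon)+2\varepsilon\osc f .
\]
\item Let $\varepsilon>0$ and let $P\ge1$ be an integer. If $K$ contains $16P^2$ points at mutual distances at least $\varepsilon$, there is a $1$-Lipschitz $f$ with $\sup_K|f-F|\ge\varepsilon/2$ for every iterated model $F$ with at most $P$ parameters.
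\end{enumerate}
\end{thm}

\begin{proof}
(1) We may assume that $\osc f>0$. For $m\ge1$ and $0\le j\le m$, let $q_j$ be the probability density on $[0,T]$ proportional to $t^j(T-t)^{m-j}$. The formulas for the mean and variance of a beta distribution give $\int(t-jT/m)^2q_j(t)\,dt\le T^2/m$. For spatial trees $\tau$ with $|\tau|\le p$, put
\[
\xi_{j,\tau}(\bX)=\int_0^Tq_j(t)\ip{\bX_{0t}}{\tau}\,dt .
\]
By Chen's identity, $t\mapsto\ip{\bX_{0t}}{\tau}$ is $\alpha$-H\"older uniformly on $\cB_R$. So $|\xi_{j,\tau}(\bX)-\ip{\bX_{0t}}{\tau}|\le Cm^{-\alpha/2}$ whenever $|t-jT/m|\le T/m$. Take $m=\lceil C\varepsilon^{-2/\alpha}\rceil$ with $C$ large, and list these functions as $\xi_1,\dots,\xi_J$, where $J\le Cm$. Then
\begin{equation}\label{eq:features}
\rho(\bX,\bX')-\varepsilon\le\max_i|\xi_i(\bX)-\xi_i(\bX')|\le\rho(\bX,\bX').
\end{equation}
Let $H_t=\ip{\bX_{0t}}{[\tau]_0}$, so that $\kappa(H)\le C$ by Lemma~\ref{lem:shear}. Integration by parts shows that $\xi_{j,\tau}$ is the terminal value of $q_j(T)H_t-\int_0^tq_j'(s)H_s\,ds$. By Lemma~\ref{lem:calculus}, this process has $\kappa\le Cm^5$.

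Put $M=M(K,\varepsilon)$ and $\eta=\varepsilon/(J+M)$, and let $D$ be the diameter of $\cB_R$. Let $\beta$ be the Bernstein polynomial on $[-D,D]$, of degree $n=\lceil4D^2/(\varepsilon^2\eta)\rceil$, of the indicator of $[-3\varepsilon/2,3\varepsilon/2]$. Thus $\beta(z)$ is the probability that a random variable of mean $z$ and variance at most $D^2/n$ lies in that interval. By Chebyshev's inequality, on $[-D,D]$,
\[
0\le\beta\le1,\qquad\beta(z)\ge1-\eta\ \text{ if }|z|\le\varepsilon,\qquad\beta(z)\le\eta\ \text{ if }|z|\ge2\varepsilon .
\]
Let $\bX^1,\dots,\bX^M\in K$ be the centres of a minimal cover, and define
\[
b_l(\bX)=\prod_{i=1}^J\beta\big(\xi_i(\bX)-\xi_i(\bX^l)\big),\qquad
\psi_l=b_l\prod_{k<l}(1-b_k).
\]
By \eqref{eq:features}, $b_l(\bX)\ge1-J\eta$ if $\rho(\bX,\bX^l)\le\varepsilon$, and $\psi_l(\bX)\le b_l(\bX)\le\eta$ if $\rho(\bX,\bX^l)>3\varepsilon$. Hence, on $K$,
\[
\psi_l\ge0,\qquad\sum_l\psi_l=1-\prod_l(1-b_l)\in[1-J\eta,1].
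\]
Set $F_0=f(\bX^1)\big(1-\sum_l\psi_l\big)+\sum_lf(\bX^l)\psi_l$. Separating the centres within $3\varepsilon$ of $\bX$ from the others gives
\[
|f(\bX)-F_0(\bX)|\le\omega_f(3\varepsilon)+(J+M)\eta\osc f=\omega_f(3\varepsilon)+\varepsilon\osc f\qquad(\bX\in K).
\]
By Lemma~\ref{lem:calculus}, $F_0$ is the terminal value of a process with
\[
\kappa\le CM^5J^4n^5m^5\le C(M/\varepsilon)^C .
\]
By \eqref{eq:realize}, a model with one hidden channel and at most this depth lies within $\varepsilon\osc f$ of $F_0$.

(2) Put $N=16P^2$. A model with at most $P$ parameters has $L\le\sum_{k\ge1}|\cS_k|\le P$, so there are at most $2^P$ possible sequences of widths. Fix one of them. By induction on $L$, the value $F(\bX)$ at a given $\bX$ is a polynomial in the parameters of degree at most $2^L-1<2^P$. By Warren's theorem, the number of sign vectors in $\{-1,1\}^N$ that all these models realize at the given points is at most
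\[
2^P\big(64e\,P\,2^P\big)^P\le2^{2P^2+9P}<2^N .
\]
Choose a sign vector that is not realized, and define $f=\pm\varepsilon/2$ at the points accordingly. This function is $1$-Lipschitz, so it has a $1$-Lipschitz extension to $K$. A model with $\sup_K|f-F|<\varepsilon/2$ would realize the chosen sign vector.
\end{proof}

\subsection{The rate on H\"older balls}
The next lemma adapts the classical entropy estimate for H\"older balls \cite{KT} to branched rough paths.

\begin{lem}\label{lem:entropy}
For $\varepsilon\in(0,1)$ we have $\log M(\cB_R,\varepsilon)\le C\varepsilon^{-1/\alpha}$. For every $n\ge1$, the ball $\cB_R$ contains $2^n$ lifts of Lipschitz paths at mutual distances at least $R(T/n)^\alpha$.
\end{lem}

\begin{proof}
Put $t_j=jT/n$ and $r=(T/n)^\alpha$. Restrict characters to spatial forests of degree at most $p$. The resulting group is a Euclidean space, with the values on trees as coordinates. Its product is polynomial and $\delta_r$ is an automorphism. Let $Q_a$ be the compact neighbourhood of the identity where $|\ip{g}{\tau}|\le a^{|\tau|}$ for all these trees. Cover $Q=Q_1\star Q_R$ by finitely many translates $g\star Q_1$, $g\in\mathcal N$.

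For $\bX\in\cB_R$ and $t\in[t_j,t_{j+1}]$, we have $\bX_{t_jt}\in\delta_rQ_R$. By induction there are $g_1,\dots,g_n\in\mathcal N$ with
\[
\bX_{0t_j}\in\delta_r(g_1\star\dots\star g_j\star Q_1)\qquad(0\le j\le n).
\]
If $\bX$ and $\bX'$ have the same sequence $(g_j)$, then $\bX_{0t}^{-1}\star\bX'_{0t}\in\delta_r(Q^{-1}\star Q)$ for every $t$. The tree coordinates on this set are $O(r)$, and $\bX_{0t}$ is bounded. So $\rho(\bX,\bX')\le Cr$. Hence $M(\cB_R,Cr)\le|\mathcal N|^n$, which proves the first claim.

For the second, let $X^1$ be a symmetric tent of height $\pm Rr/2$ on each interval $[t_{j-1},t_j]$, and let the other spatial coordinates vanish. Then
\[
|X^1_t-X^1_s|\le Rr\min\{1,n|t-s|/T\}\le R|t-s|^\alpha .
\]
For these paths $|\ip{\bX_{st}}{\tau}|\le|X^1_t-X^1_s|^{|\tau|}$ for all spatial trees, so the lifts lie in $\cB_R$. Different choices of signs are at distance at least $Rr$.
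\end{proof}

\begin{cor}[Optimal rate in the depth]\label{cor:rate}
Let $\mathrm{Lip}_1$ be the set of $1$-Lipschitz functions on $(\cB_R,\rho)$. Let $\mathcal F_L$ be the set of models with one hidden channel and depth at most $L$. For every $L\ge2$,
\[
c\,(\log L)^{-\alpha}\le\sup_{f\in\mathrm{Lip}_1}\ \inf_{F\in\mathcal F_L}\ \sup_{\cB_R}|f-F|\le C\,(\log L)^{-\alpha}.
\]
For every $P\ge2$, the lower bound $c\,(\log P)^{-\alpha}$ holds when $\mathcal F_L$ is replaced by the set of all iterated models with at most $P$ parameters.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:depth}(1) and Lemma~\ref{lem:entropy}, depth $\exp(C\varepsilon^{-1/\alpha})$ gives error at most $C\varepsilon$ for every $f\in\mathrm{Lip}_1$. This proves the upper bound for large $L$. For bounded $L$, a constant model suffices.

Given $P$, take $n=\lceil\log_2(16P^2)\rceil$ in Lemma~\ref{lem:entropy} and apply Theorem~\ref{thm:depth}(2). This gives the lower bound $\tfrac12R(T/n)^\alpha\ge c(\log P)^{-\alpha}$. A model in $\mathcal F_L$ has at most $CL$ parameters, so the lower bound in $L$ follows.
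\end{proof}

\begin{thebibliography}{99}

\bibitem{AF} M. Ali and Q. Feng, \emph{Branched signature model}, arXiv:2511.00018 (2025).

\bibitem{AFPX} M. Ali, Q. Feng, C. Pyle and G. Xu, \emph{Branched signature kernel solvers for ODEs with rough single-trajectory signals}, arXiv:2605.25826 (2026).

\bibitem{BOC} M. Ben-Or and R. Cleve, \emph{Computing algebraic formulas using a constant number of registers}, SIAM J. Comput. 21 (1992).

\bibitem{BHS} F. E. Benth, F. A. Harang and F. Straum, \emph{Universal approximation on non-geometric rough paths and applications to financial derivatives pricing}, arXiv:2412.16009 (2024).

\bibitem{BC} H. Boedihardjo and I. Chevyrev, \emph{An isomorphism between branched and geometric rough paths}, Ann. Inst. Henri Poincar\'e Probab. Stat. 55 (2019).

\bibitem{BKPSL} P. Bonnier, P. Kidger, I. Perez Arribas, C. Salvi and T. Lyons, \emph{Deep signature transforms}, NeurIPS (2019).

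\bibitem{BIZ} K. Bringmann, C. Ikenmeyer and J. Zuiddam, \emph{On algebraic branching programs of small width}, J. ACM 65 (2018).

\bibitem{CKP} M. Ceylan, A. P. Kwossek and D. J. Pr\"omel, \emph{Universal approximation with signatures of non-geometric rough paths}, arXiv:2602.05898 (2026).

\bibitem{Cha} F. Chapoton, \emph{Free pre-Lie algebras are free as Lie algebras}, Canad. Math. Bull. 53 (2010).

\bibitem{CP} L. Colmenarejo and R. Prei\ss, \emph{Signatures of paths transformed by polynomial maps}, Beitr. Algebra Geom. 61 (2020).

\bibitem{CPS} C. Cuchiero, F. Primavera and S. Svaluto-Ferro, \emph{Universal approximation theorems for continuous functions of c\`adl\`ag paths and L\'evy-type signature models}, Finance Stoch. 29 (2025).

\bibitem{Foi} L. Foissy, \emph{Finite-dimensional comodules over the Hopf algebra of rooted trees}, J. Algebra 255 (2002).

\bibitem{Gub} M. Gubinelli, \emph{Ramification of rough paths}, J. Differential Equations 248 (2010).

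\bibitem{HK} M. Hairer and D. Kelly, \emph{Geometric versus non-geometric rough paths}, Ann. Inst. Henri Poincar\'e Probab. Stat. 51 (2015).

\bibitem{HS} B. Hanin and M. Sellke, \emph{Approximating continuous functions by ReLU nets of minimal width}, arXiv:1710.11278 (2017).

\bibitem{HSSWZ} B. Horvath, W. Su, W. Su, B. Wang and R. Zhang, \emph{How fast do signatures learn? Statistical theory and applications for path regression}, arXiv:2607.17865 (2026).

\bibitem{KL} P. Kidger and T. Lyons, \emph{Universal approximation with deep narrow networks}, COLT (2020).

\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov, \emph{$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces}, Uspekhi Mat. Nauk 14 (1959).

\bibitem{LLN} D. Levin, T. Lyons and H. Ni, \emph{Learning from the past, predicting the statistics for the future, learning an evolving system}, arXiv:1309.0260 (2013).

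\bibitem{Liv} M. Livernet, \emph{A rigidity theorem for pre-Lie algebras}, J. Pure Appl. Algebra 207 (2006).

\bibitem{MH} H. N. Mhaskar and N. Hahm, \emph{Neural networks for functional approximation and system identification}, Neural Comput. 9 (1997).

\bibitem{MOWSL} N. Muca Cirone, A. Orvieto, B. Walker, C. Salvi and T. Lyons, \emph{Theoretical foundations of deep selective state-space models}, NeurIPS (2024).

\bibitem{SA} J. M. Sanz-Serna and L. Abia, \emph{Order conditions for canonical Runge--Kutta schemes}, SIAM J. Numer. Anal. 28 (1991).

\bibitem{War} H. E. Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc. 133 (1968).

\end{thebibliography}

\end{document}
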